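# A Max-Flow Min-Cut Theorem for Networks under Routing Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the throughput that a single-commodity queueing network can guarantee when an adversary controls the routing at some nodes and the remaining nodes respond. Hijacked nodes may reroute in every time slot with full knowledge of the network state, but they cannot drop or withhold traffic. The guaranteed throughput is exactly the minimum $C^*$ of a cut function in which a hijacked node contributes only its cheapest outgoing link. A static attack limits every policy to $C^*$. Conversely, a greedy policy that only changes next hops sustains $C^*$ against every attack, with a backlog bound exponential in the number of links. If normal nodes may also hold traffic, backpressure on the isotonic regression of the queue lengths sustains $C^*$ with backlog at most $3N^2\Delta$, where $N$ is the number of nodes and $\Delta$ is the arrival rate plus the total link capacity. Both policies observe true queue lengths and run in polynomial time per slot, although $C^*$ is NP-hard to approximate. Finally, every rate below $C^*$ remains achievable when the hijacked nodes are unknown and lie about their state. This last result assumes holding, FIFO queues, unaltered tags, honest endpoints and a secure control channel.

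## I. Introduction

A hijacked router can harm a network without discarding a single packet. It only has to send traffic toward a link that is too weak to carry it. Wu and Modiano [1] measured this threat for networks whose normal nodes keep fixed dispatch ratios. They studied attacks that minimize the no-loss throughput and attacks that maximize the loss. They left open what happens when normal nodes react, and how a network under such an attack should be controlled.

This paper answers both questions for the single-commodity networks of [1], with queues added to the links. One upper bound is easy. The adversary can pin each hijacked node to one outgoing link, and no policy can beat the maximum flow of the graph that remains. The difficulty is that the adversary need not stand still. Normal nodes often commit traffic before the adversary moves, and committed traffic may wait in a queue for a long time. The adversary can fill several queues, let the network adapt, and then steer all of them into one link. We prove that no such attack is stronger than the best static one.

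Existing control theory does not give this conclusion. Backpressure [2] can fail when an uncontrolled node keeps its own queue empty while feeding a congested neighbor [3]. The policies in [3]–[5] cope with uncontrollable, adversarial or unobservable nodes. For adversarial nodes, their guarantees are conditional on the adversary's actions leaving the network stabilizable. To our knowledge, the largest rate that can be sustained against every adaptive routing attack has not been determined. Flow games [6] also divide the nodes between an authority and an adversary, but they are played once and without storage, and they are $\Sigma_2^P$-complete.

Several of our tools have precedents. The equivalence of static and adaptive attacks is in the spirit of Blackwell's approachability theorem [7], which does not cover decisions separated by queues. We bound the backlog of every set by a function of its size, following Anshelevich, Kempe and Kleinberg [8]. Routing that respects large gaps between backlogs appears in [9], and limits on the traffic in flight through uncontrolled nodes appear in [10].

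Our contributions are as follows. (i) *Max-Flow Min-Cut Theorem*: We define a cut value $C^*$ and prove that it is the exact throughput limit. Rerouting alone attains it, including at arrival rate exactly $C^*$, with a backlog bound exponential in the number of links. (ii) *Polynomial Backlog*: If normal nodes may hold traffic, we attain $C^*$ with polynomial backlog. Neither policy needs to know the hijacked set in advance, provided that queues and transmissions are observed truthfully. (iii) *Default Routing and Constrained Attacks*: With holding and a no-trap condition, static attacks remain the worst case when some nodes keep fixed ratios or the adversary's ratios are restricted. (iv) *Untrusted Reports*: Under the assumptions of Section V, one policy sustains every rate below $C^*$ without knowing which nodes are hijacked and despite their false reports.

Section II gives the model and the upper bound. Section III proves the main theorem. Section IV treats polynomial backlog and extensions, and Section V treats untrusted reports.

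## II. Network Models and Problem Definition

### A. Network Models

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes and $M$ links. It may have cycles but has no self-loops. Link $e=(i,j)$ has capacity $c_e>0$ and *head* $j$. The source is $s$ and the destination is $d$. The destination has no outgoing link, and every other node has at least one. The adversary controls a set $\mathcal V_A\subseteq\mathcal V\setminus\{d\}$ of *hijacked* nodes. The nodes in $\mathcal V_N=\mathcal V\setminus\mathcal V_A$ are *normal*.

Time is slotted, traffic is divisible, and the network starts empty. In each slot, $\lambda$ units arrive at $s$. The operator admits $a(t)\le\lambda$ of them and the rest is lost. We write
$$\Delta=\lambda+\sum_{e\in\mathcal E}c_e .$$

*1) Rerouting model:* Each link has a queue $Q_e(t)$ and transmits $f_e(t)=\min\{Q_e(t),c_e\}$ in slot $t$. Let $r_i(t)$ be the traffic that node $i$ receives, including $a(t)$ if $i=s$. Each node $i\ne d$ divides this traffic among its outgoing links by dispatch ratios $x_e(t)\ge0$ that sum to one:
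$$Q_e(t+1)=Q_e(t)-f_e(t)+x_e(t)\,r_i(t),\qquad e=(i,j).$$
The operator sets the ratios at normal nodes. The adversary then sets the ratios at hijacked nodes, knowing the policy and the entire history. Nobody can pause a link.

*2) Holding model:* Hijacked nodes behave as above. Each normal node $i\neq d$ instead keeps one buffer of size $Q_i(t)$. It may send any amounts $f_e(t)\le c_e$ whose sum is at most $Q_i(t)$. For a hijacked node, $Q_i(t)$ denotes the sum of its outgoing link queues.

For a set $S$ of links or nodes, $Q(S)$ is the total traffic queued there. The *backlog* is the total traffic in the network. The links in [1] drop their excess at once, whereas ours store it. Our backlog bounds say how much storage prevents all drops inside the network.

### B. Problem Definition

We seek the largest throughput that the operator can guarantee with bounded backlog against every attack. For $S\subseteq\mathcal V\setminus\{d\}$, define
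$$\operatorname{cap}(S)=\sum_{i\in S\cap\mathcal V_N}\ \sum_{(i,j)\in\mathcal E,\ j\notin S}c_{ij}\;+\sum_{i\in S\cap\mathcal V_A}\ \min_{(i,j)\in\mathcal E}\ c_{ij}\mathbf 1[j\notin S].$$
A hijacked node contributes nothing if it has a link into $S$. Otherwise it contributes its smallest outgoing capacity. Put
$$C^*=\min_{S:\ s\in S,\ d\notin S}\operatorname{cap}(S).$$

A *static attack* $\sigma$ selects one outgoing link at each hijacked node and always uses it. Let $\mathcal G_\sigma$ be the graph with the other outgoing links of hijacked nodes removed.

**Proposition 1.** *We have $C^*=\min_\sigma\operatorname{maxflow}(\mathcal G_\sigma)$. In either model, under a minimizing $\sigma$, every policy delivers at most $C^*t$ units in the first $t$ slots.*

*Proof.* For fixed $S$, the least capacity of the cut $S$ in $\mathcal G_\sigma$, over all $\sigma$, is $\operatorname{cap}(S)$. Exchange the minima over $S$ and $\sigma$, and apply the classical max-flow min-cut theorem [11]. All delivered traffic crosses a minimum cut of $\mathcal G_\sigma$, which gives the second claim. ∎

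Fixed dispatch ratios can fall far short of $C^*$, even if they are chosen with knowledge of $\mathcal V_A$.

**Proposition 2.** *For every prime $q$ there is a network with $q$ hijacked nodes and $O(q^2)$ nodes in which $C^*\ge q(q+1)/2$, while any fixed ratios have no-loss throughput at most $q$ under some static attack.*

*Proof.* Choose $q$ directions in the plane $\mathbb F_q^2$. Link $s$ to one hijacked node per direction. Link that node to a normal node for each of the $q$ lines in its direction. Link each line to a normal node for each of its $q$ points. All these links have capacity $q^2$. Each point has a link of capacity $1$ to $d$.

A static attack selects $q$ pairwise nonparallel lines. They cover at least $q^2-\binom q2$ points, which gives the bound on $C^*$.

Now fix the ratios at the normal nodes. For a point $p$, consider the attack that selects the lines through $p$, and let $y_p$ be the fraction of traffic that then reaches $p$. The lines of each direction partition the plane, so $\sum_p y_p=q$. Hence some $y_p\ge1/q$, and the link from $p$ is overloaded when $\lambda>q$. ∎

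**Remark.** Computing $C^*$ is hard. Given a monotone circuit with $n$ variables, make the OR gates hijacked and the AND gates and variables normal. Take the output gate as $s$. Link each gate to its inputs with capacity $n$, and each variable to $d$ with capacity $1$. The maximum flow of $\mathcal G_\sigma$ is the number of variables reachable from $s$, so $C^*$ is the least weight of a satisfying assignment. This weight is NP-hard to approximate within any constant factor [12]. The policies below never compute $C^*$.

## III. Throughput-Optimal Rerouting

### A. Algorithm

Given a set $P$ of links, call a node *free for $P$* if one of the following holds:

- it is $d$;
- it is normal and has some outgoing link in $P$;
- it is hijacked and has all its outgoing links in $P$.

The *frontier* $\partial P$ consists of the links outside $P$ whose head is free for $P$. A node that is free for $P$ remains free for every superset of $P$.

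Let $\mathcal P$ be the family of sets that can be built from $\emptyset$ by adding one frontier link at a time. Every link of a set $P\in\mathcal P$ has a head that is free for $P$. Define
$$\phi_P(t)=Q(\mathcal E\setminus P)+5\Delta\,(2^{|P|}-1),\qquad \Phi(t)=\max_{P\in\mathcal P}\phi_P(t),$$
where the queues are taken at the start of slot $t$. Let $B=5\Delta(2^M-1)$.

> **Algorithm 1: Shortest-queue growth** (run in every slot)
> 1. Set $P=\emptyset$. While $\partial P\neq\emptyset$, add to $P$ a link of $\partial P$ with the shortest queue.
> 2. Each normal node sends everything it receives to the first of its outgoing links that was added. If none was added, it routes arbitrarily.
> 3. Admit $a(t)=\min\{\lambda,\ B+\lambda-\Phi(t)\}$.

Step 1 is a two-player version of Prim's algorithm grown from the destination, similar to Knuth's generalization of Dijkstra's algorithm [13]. Steps 1 and 2 use neither the capacities nor the arrival rate. Lemma 2 below shows that $\Phi(t)$ is attained by one of the sets formed in Step 1. A slot therefore takes $O(M\log M)$ operations.

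**Theorem 1 (max-flow min-cut under routing attack).** *In the rerouting model, against every attack, Algorithm 1 admits at least $\min\{\lambda,C^*\}$ in every slot and keeps the backlog at most $5\Delta\,2^M$.*

Together with Proposition 1, this settles both objectives of [1] for a queueing network that responds optimally. The minimum no-loss throughput is $C^*$. The maximum long-run loss rate is $(\lambda-C^*)^+$. One static attack is optimal for both objectives and for all $\lambda$.

### B. Proof of Optimality

We first isolate an argument that is also used in Section IV. Given a finite family of functions $\phi_P(t)$ with maximum $\Phi(t)$, call $P$ *critical* in slot $t$ if $\phi_P(t)\ge\Phi(t)-2\Delta$.

**Lemma 1.** *Let some members of the family be marked, and let $B\ge\Phi(0)$. Suppose that in every slot with $0\le a(t)\le\lambda$:*

*(a) no $\phi_P$ increases by more than $\Delta$;*

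*(b) for critical $P$, the change in $\phi_P$ is at most $a(t)-C^*$ if $P$ is marked, and at most $0$ otherwise.*

*If $a(t)=\min\{\lambda,B+\lambda-\Phi(t)\}$ in every slot, then $a(t)\ge\min\{\lambda,C^*\}$ and $\Phi(t)\le B+\lambda$ for all $t$.*

*Proof.* We prove by induction that
$$\Phi(t)\le B+(\lambda-C^*)^+,\qquad \phi_P(t)\le B\ \text{ for unmarked }P. \tag{1}$$
The first inequality implies both conclusions at time $t$.

Assume (1) at time $t$. If $\phi_P(t)<B-\Delta$, then $\phi_P(t+1)\le B$ by (a). Otherwise $\phi_P(t)\ge\Phi(t)-\lambda-\Delta$, so $P$ is critical. If $P$ is unmarked, it stays at most $B$. If $P$ is marked, then
$$\phi_P(t+1)\le\Phi(t)+a(t)-C^*\le B+\lambda-C^*. \qquad ∎$$

The next lemma is the central step. A single next hop at each node must serve all critical sets at once. This is possible because the critical sets form a chain, and the greedy order finds that chain.

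**Lemma 2.** *Let $P\in\mathcal P$ be critical. Then $Q_e\ge c_e$ for every $e\in\partial P$, and the first $|P|$ links added by Algorithm 1 are exactly the links of $P$.*

*Proof.* Put $m=|P|$. Comparing $\phi_P$ with $\phi_\emptyset$ gives
$$Q(P)\le 5\Delta(2^m-1)+2\Delta=5\Delta\,2^m-3\Delta .$$
For $e\in\partial P$, the set $P\cup\{e\}$ belongs to $\mathcal P$. Comparing $\phi_P$ with $\phi_{P\cup\{e\}}$ gives
$$Q_e\ge5\Delta\,2^m-2\Delta .$$
Thus $Q_e\ge c_e$, and every queue in $\partial P$ is strictly longer than every queue in $P$.

Suppose the algorithm has so far built $P'\subsetneq P$. Take an order in which $P$ can be built, and let $e$ be its first link outside $P'$. All earlier links lie in $P'$, so $e\in\partial P'$. On the other hand, every link of $\partial P'\setminus P$ lies in $\partial P$, and so has a longer queue than $e$. The algorithm therefore adds a link of $P$. Induction completes the proof. ∎

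*Proof of Theorem 1.* Mark $P$ if $s$ is not free for $P$. We check the conditions of Lemma 1. Condition (a) holds because at most $\Delta$ units are placed in queues during one slot.

Let $P$ be critical, and let $S$ be the set of nodes that are not free for $P$. By Lemma 2, each free normal node other than $d$ forwards into $P$. A free hijacked node has no other choice. So only nodes of $S$ place traffic in $\mathcal E\setminus P$.

The nodes of $S$ receive traffic from two places. One is the admitted traffic, if $s\in S$. The other is the links with head in $S$, and these are exactly the links of $\mathcal E\setminus(P\cup\partial P)$. By Lemma 2, every link of $\partial P$ transmits at full capacity. Therefore
$$\phi_P(t+1)-\phi_P(t)\le a(t)\,\mathbf 1[s\in S]-\sum_{e\in\partial P}c_e .$$

It remains to show that $\sum_{e\in\partial P}c_e\ge\operatorname{cap}(S)$. A normal node of $S$ has no outgoing link in $P$, so all its links leaving $S$ lie in $\partial P$. A hijacked node of $S$ has an outgoing link outside $P$. That link either ends in $S$, in which case the node contributes nothing to $\operatorname{cap}(S)$, or it lies in $\partial P$. This proves the inequality. Since $\operatorname{cap}(S)\ge C^*$ when $s\in S$, condition (b) follows.

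Finally, $\Phi(0)\le B$, and the backlog equals $\phi_\emptyset(t)\le\Phi(t)\le B+\lambda\le5\Delta\,2^M$. ∎

## IV. Polynomial Backlog

### A. Algorithm

We now turn to the holding model. Backpressure moves traffic from higher queues to lower ones, but a hijacked node can push it upward. We therefore replace the queue lengths by the nearest heights under which no hijacked link points upward.

> **Algorithm 2: Isotonic backpressure** (run in every slot)
> 1. Set $h_d=0$. Choose $(h_i)_{i\ne d}$ to minimize $\sum_{i\neq d}(h_i-Q_i)^2$, subject to $h_i\ge h_j$ for every link $(i,j)$ with $i\in\mathcal V_A$ and $j\ne d$.
> 2. Each normal node $i$ sends only on links $(i,j)$ with $h_i>h_j$. It fills all of them if its buffer suffices, and otherwise sends what it has.
> 3. Admit $a(t)=\min\{\lambda,B+\lambda-\Phi(t)\}$, with $\Phi$ and $B$ as in (2).

Call $S\subseteq\mathcal V\setminus\{d\}$ *closed* if it contains every hijacked node that has a link into $S$. Closed sets are preserved by union and intersection. In this section,
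$$\phi_S(t)=Q(S)+3\Delta\,(N-1-|S|)^2,\qquad\Phi(t)=\max_{S\text{ closed}}\phi_S(t),\qquad B=3\Delta(N-1)^2. \tag{2}$$

Step 1 is an isotonic regression, which can be solved in polynomial time [14]. The proof below shows that $\Phi(t)$ is attained by a set of the form $\{i:h_i>\theta\}$. The whole algorithm therefore runs in polynomial time.

**Theorem 2.** *In the holding model, against every attack, Algorithm 2 admits at least $\min\{\lambda,C^*\}$ in every slot and keeps the backlog at most $3N^2\Delta$.*

### B. Proof of Optimality

*Proof of Theorem 2.* For $\theta\ge0$, write $v_\theta(T)=Q(T)-\theta|T|$ and $S_\theta=\{i:h_i>\theta\}$. We first recall why the closed set $S_\theta$ maximizes $v_\theta$ over closed sets.

For closed $T$, raising $h$ slightly on $T$ preserves the constraints. Hence $Q(T)\le\sum_{i\in T}h_i$. For $T=S_\theta$ we may also lower $h$ slightly, so equality holds. It follows that
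$$v_\theta(T)\le\sum_i(h_i-\theta)^+=v_\theta(S_\theta).$$

Now let $S$ be critical, and put $\theta=6\Delta(N-1-|S|)$. For closed $T$, expanding $\phi_T\le\phi_S+2\Delta$ gives
$$v_\theta(T)\le v_\theta(S)+2\Delta-3\Delta\,(|T|-|S|)^2 .$$
In particular,
$$v_\theta(T)\le v_\theta(S)-\Delta\qquad\text{whenever }|T|\ne|S|. \tag{3}$$
If $|T|=|S|$ and $T\ne S$, apply (3) to $S\cup T$ and $S\cap T$. Since $v_\theta(S)+v_\theta(T)=v_\theta(S\cup T)+v_\theta(S\cap T)$, we get $v_\theta(T)<v_\theta(S)$. Thus $S$ is the unique maximizer of $v_\theta$, and $S=S_\theta$.

No link carries traffic into $S$. Normal nodes outside $S$ have smaller heights than the nodes of $S$, and hijacked nodes outside $S$ have no link into it.

Let $i\in S$ be normal, or hijacked with no link into $S$. Then $S\setminus\{i\}$ is closed, so (3) gives $Q_i\ge\Delta$. If $i$ is normal, it fills all its links that leave $S$. If $i$ is hijacked, one of its link queues satisfies $Q_e\ge c_e$, so that link carries $c_e$ out of $S$. Therefore
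$$\phi_S(t+1)-\phi_S(t)\le a(t)\,\mathbf 1[s\in S]-\operatorname{cap}(S).$$

Mark $S$ if $s\in S$. We have just proved condition (b) of Lemma 1, and condition (a) is immediate. The backlog equals $\phi_{\mathcal V\setminus\{d\}}(t)\le B+\lambda\le3N^2\Delta$. ∎

### C. Practical Extensions

*1) Unknown hijacked nodes:* Suppose the operator does not know $\mathcal V_A$, but observes all queues and transmissions truthfully. It starts with the estimate $\widehat{\mathcal V}_A=\emptyset$ and runs Algorithm 1 or 2 with that estimate. After any slot in which nodes outside $\widehat{\mathcal V}_A$ deviate from their instructions, it adds them to $\widehat{\mathcal V}_A$ and increases $B$ by $\Delta$.

**Corollary 1.** *With this rule, Theorems 1 and 2 hold with their backlog bounds increased by $N\Delta$.*

*Proof.* We always have $\widehat{\mathcal V}_A\subseteq\mathcal V_A$, so the cut value for the estimate is at least $C^*$. A slot without a deviation therefore preserves (1) as before. A slot with a deviation preserves (1) by condition (a) and the increase in $B$. Enlarging the estimate only removes sets from the family, and never turns a marked set into an unmarked one. Fewer than $N$ slots contain a deviation. ∎

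*2) Default routing and constrained attacks:* Suppose each node $i$ in a set $\mathcal V_U\not\ni d$ of *uncontrolled* nodes has link queues and uses ratios from a nonempty compact set $X_i$. A singleton describes default routing. Bounds on the ratios describe an attacker who wants to avoid detection, as in [1]. All other nodes are controlled and may hold traffic.

For $\mathbf x\in\prod_iX_i$, let $\mu(\mathbf x)$ be the largest value of a feasible $s$–$d$ flow that uses the ratios $\mathbf x$ at uncontrolled nodes. Put $\mu^*=\inf_{\mathbf x}\mu(\mathbf x)$.

We say that the network has *no traps* if there are an order of the nodes, starting with $d$, and a number $\rho\in(0,1]$ with two properties. Each controlled node other than $d$ has a link to an earlier node. Each vector in $X_i$ sends a fraction at least $\rho$ to nodes earlier than $i$.

**Theorem 3.** *Suppose there are no traps and all traffic is admitted. If $\lambda<\mu^*$, one policy keeps the backlog bounded under every adaptive choice of ratios from the sets $X_i$. If $\lambda>\mu^*$, some constant choice makes the backlog unbounded under every policy.*

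The proof is in Appendix A.

## V. Defense without Trusted Reports

So far the operator has seen the true queues of hijacked nodes. We now remove this assumption. We use the holding model, admit all traffic, and assume the following:

- The source and destination are normal.
- The link queues of hijacked nodes are FIFO.
- Traffic carries tags, which hijacked nodes do not alter.
- Each normal node has an authenticated, delay-free channel to the operator.

Hijacked nodes may send any control messages, or none.

**Theorem 4.** *Under these assumptions there is a policy that knows only $\mathcal G$, the capacities and $\lambda$, with the following property. For every $\mathcal V_A$ with $\lambda<C^*$, the backlog is bounded by a constant that does not depend on the attack or on the messages of hijacked nodes.*

### A. Window Control for a Known Hijacked Set

We first assume that $\mathcal V_A$ is known and that $\lambda\le C^*-\epsilon$ for a known $\epsilon>0$. Let $n$ be the number of normal nodes other than $d$. Put $W_0=0$, and for $r=1,\dots,n$ define
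$$\ell_r=\Delta+\frac{2\Delta(MW_{r-1}+\Delta)}{\epsilon},\qquad\gamma_r=M\ell_r+\Delta,\qquad W_r=N\gamma_r+2\Delta .$$
Also define
$$\Omega=MW_n+\Delta,\qquad T=\lceil2(N+1)\Omega/\epsilon\rceil,\qquad\Gamma=\Omega+\Delta T .$$

Traffic is in the *custody* of the normal node that last accepted it, and $s$ accepts new arrivals. Traffic that a normal node has sent on link $e$, and that no node has accepted since, is *outstanding on $e$*. Its amount is $D_e$. Let $Y_i$ be the total traffic in the custody of node $i$, whether buffered or outstanding.

> **Algorithm 3: Ranked windows** (run in frames of $T$ slots)
> 1. At the start of a frame, give the normal nodes other than $d$ the ranks $1,\dots,n$ in increasing order of $Y_i$. The destination has rank $0$.
> 2. In each slot, a node of rank $r\ge1$ whose buffer holds at least $\Delta$ sends $c_e$ on every outgoing link with $D_e<W_r$. It sends nothing else.
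> 3. Traffic that reaches a normal node is accepted if that node ranks below the custodian. Otherwise it is parked there and remains outstanding. It is accepted at the start of the first frame in which the receiver ranks below the custodian.

The algorithm may be started from a nonempty network. Traffic already at a normal node is then placed in that node's buffer and custody. Traffic already at a hijacked node is an *orphan*, and the first normal node it reaches accepts it. The tags identify the run and the sending link, so normal nodes can compute every quantity above without help from hijacked nodes.

**Lemma 3.** *If $\lambda\le C^*-\epsilon$ and Algorithm 3 starts with backlog $Q_0$, then the backlog never exceeds $(N+3)Q_0+3N^2\Gamma$.*

The proof is in Appendix B. The idea is that lower-ranked nodes have much smaller windows. Under FIFO they can then take only a small share of any link on which higher-ranked nodes have built a queue.

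### B. Unknown Hijacked Set

*Proof of Theorem 4.* List all pairs $(\widehat{\mathcal V}_A,1/k)$, where $\widehat{\mathcal V}_A\subseteq\mathcal V\setminus\{s,d\}$ and $k$ is a positive integer. For each pair in turn, run Algorithm 3 as if $\mathcal V_A=\widehat{\mathcal V}_A$ and $\epsilon=1/k$. Nodes in $\widehat{\mathcal V}_A$ are told to forward arbitrarily, and their messages are ignored.

Move to the next pair when the backlog exceeds the bound that Lemma 3 promises for the current run. The operator can test this reliably, because the backlog is the traffic admitted at $s$ minus the traffic delivered at $d$.

Some pair has $\widehat{\mathcal V}_A=\mathcal V_A$ and $\lambda\le C^*-1/k$. By Lemma 3, a run with that pair is never abandoned. The number of runs is therefore at most the position of this pair in the list. In each run, the backlog exceeds the run's threshold by at most $\lambda$. Induction over the runs gives a bound that is independent of the attack and the messages. ∎

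The bound obtained in this way is very large. Theorem 4 shows that lying does not reduce the capacity, but it does not provide a practical protocol.

## VI. Conclusion

For a single commodity, and for hijacked nodes that reroute but neither drop nor withhold traffic, the throughput limit under routing attack is the cut value $C^*$. The adversary gains nothing from adaptivity. Its best attack is NP-hard to find, while an optimal defense runs in polynomial time per slot.

Two quantitative questions remain open. We do not know whether rerouting alone can attain $C^*$ with polynomial backlog. We also do not know whether polynomial backlog is possible when the hijacked nodes are unknown and lie.

## Appendix

### A. Proof of Theorem 3

Suppose first that $\lambda>\mu^*$, and fix $\mathbf x$ with $\mu(\mathbf x)<\lambda$. If the backlog stayed bounded under $\mathbf x$, any limit point of the time-averaged transmissions would be a feasible flow of value $\lambda$ with ratios $\mathbf x$. This is impossible.

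Now let $\lambda<\mu^*$. Call the controlled nodes other than $d$, and the links leaving uncontrolled nodes, *stations*. Let $Q$ be the vector of their queues. For a vector $h$ indexed by stations, define node prices by $p_d=0$, by $p_i=h_i$ at controlled nodes, and by
$$p_i=\max_{x\in X_i}\sum_{e=(i,j)}x_eh_e$$
at uncontrolled nodes. The set
$$\mathcal K=\{h\ge0:\ h_e\ge p_j\text{ for every station link }e=(i,j)\}$$
is a closed convex cone. In each slot, let $h$ be the Euclidean projection of $Q$ onto $\mathcal K$. Controlled nodes act as in Step 2 of Algorithm 2, with $p$ in place of the heights.

For $e=(i,j)$, put $w_e=h_e-p_j$ if $i$ is uncontrolled, and $w_e=(p_i-p_j)^+$ otherwise. If $w_e>0$, the coordinate of the station that feeds $e$ can be lowered slightly without leaving $\mathcal K$. That coordinate is therefore at most the station's queue, and so is $w_e$. If also $f_e<c_e$, this queue is smaller than $\Delta$. Hence
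$$\sum_ew_e(c_e-f_e)\le\Delta^2 .$$

Let $\delta$ be the change in $Q$ during the slot, so $\|\delta\|\le2\Delta$. Let $L=\frac12\|h\|^2$. The norm of the projection onto $\mathcal K$ equals the distance to the polar cone, and $Q-h$ lies in the polar cone. Thus $L(t+1)\le\frac12\|h+\delta\|^2$. Traffic received by node $i$ joins stations whose average coordinate is at most $p_i$, so $\langle h,\delta\rangle\le\lambda p_s-\sum_ew_ef_e$. Combining these bounds,
$$L(t+1)-L(t)\le\lambda p_s-\sum_ec_ew_e+3\Delta^2 .$$

Choose $\mathbf x$ attaining the maxima that define $p$. Let $f^*$ be a feasible flow of value $\mu^*$ with these ratios. Flow conservation gives
$$\mu^*p_s=\sum_{e=(i,j)}f_e^*(p_i-p_j)\le\sum_ef^*_ew_e\le\sum_ec_ew_e .$$
Consequently,
$$L(t+1)-L(t)\le3\Delta^2-(1-\lambda/\mu^*)\sum_ec_ew_e. \tag{4}$$

Put $H=\max_ip_i$ and $w=\sum_ew_e$. Number the no-trap order from $0$. By induction, the node in position $k$ has price at most $(1-\rho^k)H+kw$. For an uncontrolled node, the induction step bounds a fraction $\rho$ of its split by the hypothesis and the remainder by $H$. It follows that $H\le Nw/\rho^N$, and every coordinate of $h$ is at most $H+w$.

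By (4), $L$ therefore decreases whenever it exceeds a fixed constant. Since $\|h\|$ changes by at most $2\Delta$ per slot, $h$ is bounded. The all-ones vector lies in $\mathcal K$, so $\langle Q-h,\mathbf 1\rangle\le0$. Hence the backlog is bounded. ∎

### B. Proof of Lemma 3

We always have $D_e\le W_n+c_e$, so at most $\Omega$ units are outstanding in total. Let $R$ be the set of hijacked nodes from which no cycle can be reached inside the subgraph of hijacked nodes. A piece of traffic crosses at most $N$ links with tail in $R$ before it next reaches a normal node. For a given frame, let $O$ be the total orphan traffic transmitted on these links. The sum of $O$ over all frames is at most $NQ_0$.

**Claim.** *Let $U$ be the set of nodes of rank at least $r\geq1$ in some frame. Suppose that $s\in U$, and that $Y_i\ge\Gamma$ for all $i\in U$ at the start of the frame. Then at least $(C^*-\epsilon)T-O$ units pass from the custody of $U$ to lower-ranked nodes during the frame.*

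*Proof of the claim.* Each node of $U$ starts with at least $\Delta T$ in its buffer. It therefore has at least $\Delta$ before every slot of the frame.

Let $L$ be the set of normal nodes outside $U$, including $d$. Call $X\subseteq\mathcal V_A$ *sealed* if it can be built from $\emptyset$ by repeatedly adding a hijacked node whose outgoing links all end in $L$ or in the set built so far. Let $\partial X$ be the set of nodes that could be added next. Both $X$ and $\partial X$ lie in $R$.

Let $J(t)$ be the custody passed from $U$ to $L$ since the frame began. Let $H_X(t)$ be the traffic in the custody of $U$ that is queued at nodes of $X$. Define
$$\psi_X(t)=J(t)+H_X(t)-\gamma_r|X|,\qquad\Psi(t)=\min_{X\text{ sealed}}\psi_X(t).$$
Traffic in the custody of $U$ that leaves a sealed set reaches $L$ and is accepted. Thus every $\psi_X$ is nondecreasing.

Suppose $\psi_X(t)\le\Psi(t)+\Delta$. Comparison with $\emptyset$ gives $H_X(t)\le N\gamma_r+\Delta<W_r$. Consider a link from $U$ to $L\cup X$. All traffic outstanding on it is queued in $X$, because nodes of $L$ have accepted everything from $U$ that has reached them. Its window is therefore open, and it transmits at full capacity.

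For $v\in\partial X$, comparison with $X\cup\{v\}$ shows that $v$ stores at least $\gamma_r-\Delta=M\ell_r$. So one of its link queues has length at least $\ell_r$, and that link transmits at full capacity into $L\cup X$.

The capacities of the links found in the last two paragraphs add up to at least $\operatorname{cap}(\mathcal V\setminus(L\cup X))\ge C^*$. Call traffic *foreign* if it is not in the custody of $U$. Let $F(t)$ be the foreign traffic transmitted in slot $t$ on links with tail in $R$ and queue length at least $\ell_r$. Then $\psi_X$ increases by at least $C^*-F(t)$.

Every other sealed set already has $\psi_X(t)>\Psi(t)+\Delta\ge\Psi(t)+C^*$. Hence $\Psi(t+1)\ge\Psi(t)+C^*-F(t)$. At the start of the frame $\Psi\ge-N\gamma_r$, and at all times $\Psi\le J$. Summing over the frame gives
$$J(T)\ge C^*T-N\gamma_r-\sum_tF(t). \tag{5}$$

Foreign traffic is of three kinds.

1. Orphans contribute at most $O$ to $\sum_tF(t)$.
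2. Traffic that was already outstanding at the start of the frame contributes at most $N\Omega$.
3. The remainder was sent by nodes of $L$ during this frame. At most $MW_{r-1}+\Delta$ of it is outstanding at any time.

A piece transmitted from a FIFO queue of length at least $\ell_r$ has at least $\ell_r-\Delta$ units behind it. At most $\Delta$ units join a queue per slot, so the piece has waited there for at least $(\ell_r-\Delta)/\Delta$ slots. The total waiting time of the third kind is at most $T(MW_{r-1}+\Delta)$. Its contribution is therefore at most
$$\frac{T(MW_{r-1}+\Delta)\,\Delta}{\ell_r-\Delta}=\frac{\epsilon T}{2}.$$
Finally, $N\gamma_r+N\Omega\le(N+1)\Omega\le\epsilon T/2$. Substituting these bounds in (5) proves the claim. ∎

To prove the lemma, consider at the start of each frame the potential
$$\Phi=\max_{U\subseteq\mathcal V_N\setminus\{d\}}\bigl[\,Y(U)+2\Gamma\,(n-|U|)^2\,\bigr],\qquad Y(U)=\sum_{i\in U}Y_i .$$
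Apart from accepted orphans, no $Y(U)$ increases by more than $\Omega+\Delta T=\Gamma$ in one frame.

Let $U$ be within $\Gamma$ of the maximum, and put $m=n-|U|$. Removing or adding one node shows that $Y_i\ge(4m+1)\Gamma$ for $i\in U$, and $Y_j\le(4m-1)\Gamma$ for the other normal nodes $j\neq d$. Thus $U$ consists of the highest-ranked nodes, and all of them have $Y_i\ge\Gamma$.

Custody passes only to lower ranks, so $U$ gains only accepted orphans and, if $s\in U$, the $\lambda T$ new arrivals. In the latter case the claim applies, and $U$ gives up at least $\lambda T-O$.

In each frame, $\Phi$ therefore increases by at most $O$ plus the accepted orphans. The total increase over all frames is at most $(N+1)Q_0$. Initially $\Phi\le Q_0+2\Gamma n^2$. The backlog at the start of a frame is at most $\Phi+Q_0$, and it grows by at most $\lambda T\le\Gamma$ within the frame. It is thus always at most $(N+3)Q_0+3N^2\Gamma$. ∎

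## References

[1] X. Wu and E. Modiano, "Fundamental limits of routing attack on network overload," arXiv:2411.03749, 2024.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[3] Q. Liang and E. Modiano, "Optimal network control in partially-controllable networks," in *IEEE INFOCOM*, 2019. arXiv:1901.01517.

[4] Q. Liang and E. Modiano, "Optimal network control with adversarial uncontrollable nodes," in *ACM MobiHoc*, 2019.

[5] B. Liu and E. Modiano, "Optimal control for networks with unobservable malicious nodes," in *IFIP Performance*, 2021.

[6] O. Kupferman, G. Vardi, and M. Y. Vardi, "Flow games," in *FSTTCS*, 2017.

[7] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Mathematics*, vol. 6, 1956.

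[8] E. Anshelevich, D. Kempe, and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Computing*, vol. 37, 2008.

[9] M. Naghshvar, H. Zhuang, and T. Javidi, "A general class of throughput optimal routing policies in multi-hop wireless networks," *IEEE Trans. Information Theory*, vol. 58, 2012.

[10] G. S. Paschos and E. Modiano, "Throughput optimal routing in overlay networks," in *Allerton Conference*, 2014.

[11] L. R. Ford and D. R. Fulkerson, "Maximal flow through a network," *Canadian J. Mathematics*, vol. 8, 1956.

[12] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Information Processing Letters*, vol. 89, 2004.

[13] D. E. Knuth, "A generalization of Dijkstra's algorithm," *Information Processing Letters*, vol. 6, 1977.

[14] D. S. Hochbaum and M. Queyranne, "Minimizing a convex cost closure set," *SIAM J. Discrete Mathematics*, vol. 16, 2003.
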